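# EXACT ROUND–QUERY EXPONENTS FOR BELLMAN FIXED POINTS WITH SMOOTH SYMMETRIC BACKUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient planners for smooth Bellman equations steer their simulations using rewards they have already observed. We determine how often this feedback is needed. Assume rewards bounded by $R$, $K$ actions, an unrestricted state space, and backups with Lipschitz gradients of $\ell_1$-norm at most $G$, where the discount satisfies $\beta G<1$. Rewards are returned in $m$ rounds, with $m$ and all structural parameters fixed. For every state-independent backup that is symmetric in the actions, estimating one action value to accuracy $\varepsilon$ has minimax query complexity $\varepsilon^{-\max\{2,p/m\}+o(1)}$. Here $p$ is conjugate to the worst-case tail index of importance weights under uniform exploration. The upper bound also covers state-dependent, asymmetric backups, and is exactly $O(\varepsilon^{-2})$ when $m>p/2$. For the full class with smoothness bound above an explicit threshold, quadratic complexity is attainable if and only if $K(\beta G)^{2m}<1$. For entropy regularization at temperature $\tau$, we show that $p\sim\min\{\log K,2R/\tau\}/(1-\beta)$ as $\beta\uparrow1$.

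## 1 INTRODUCTION

A smooth Bellman backup can be linearized around a rough estimate, and its gradient then indicates which action to simulate next. Anonymous (2027) develops this idea into a planner with query cost $\varepsilon^{-2}\exp(O((\log\log(1/\varepsilon))^2))$, and leaves exact quadratic complexity open. Each correction in that planner waits for a coarse *anchor* estimate before drawing its action. The number of times it must stop and inspect rewards therefore grows without bound as $\varepsilon\downarrow0$.

The experiments in that paper raise the question of whether this feedback is necessary. On one of its models, a uniform action proposal is more efficient than the anchored one. Feedback also has a price when simulations run in parallel, or when a separate evaluator scores them in batches.

We study planners that see rewards only at the ends of $m$ rounds, each of which may simulate to any depth. For a fixed smooth contractive backup that is symmetric in the actions and used at every state, we prove that the minimax query budget is

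$$N_m(\varepsilon)=\varepsilon^{-\max\{2,\;p/m\}+o(1)}. \tag{1}$$

A single index $p$, determined by the backup, discount and reward range, governs every fixed $m$.

For example, entropy regularization with four actions, discount $0.9$, rewards in $[-1,1]$ and temperature $1/2$ has $p\approx13.16$. This is the best possible exponent with one round. With six rounds the best exponent is about $2.19$, and with seven rounds $O(\varepsilon^{-2})$ queries suffice.

| Result | Setting | Queries | Rounds |
|---|---|---|---|
| Grill et al. (2019) | Smooth regularized planning | $\widetilde O(\varepsilon^{-4})$ | Unrestricted |
| Dam (2026) | Entropy or transport smoothing | $\widetilde O(\varepsilon^{-3})$ | Unrestricted |
| Anonymous (2027) | Smooth signed contraction | $\varepsilon^{-2-o(1)}$ | Unrestricted |
| Theorem 2(a) | Smooth signed contraction | $O(\varepsilon^{-2})$ | Any $m>p/2$ |
| Theorem 2(a, b) | One smooth symmetric backup | Matching exponents (1) | Any fixed $m$ |

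Table 1: Guarantees at fixed structural parameters and confidence, independent of the number of states.

**Contributions.** First, we prove the lower bound in (1), even for planners that observe successor states immediately. Second, we match it with a planner that observes nothing during a round. This planner covers the whole class of Anonymous (2027) and removes the subpolynomial overhead using a constant number of rounds. For that class, with a sufficiently large smoothness bound, we find the least such number exactly. Third, we evaluate $p$ for entropy regularization in the long-horizon and low-temperature limits, and obtain the corresponding exponent for local decisions.

## 2 RELATED WORK

Table 1 lists the closest upper bounds. The Taylor correction is due to Grill et al. (2019), and the fixed-accuracy anchor is taken from Anonymous (2027). The multilevel fixed-point scheme of Beck et al. (2023) fixes its query tree in advance, so it uses one round in our sense. Its proved exponent exceeds two. Theorem 2 gives the best exponent that any one-round scheme can have on a smooth symmetric backup.

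Hiding a reward in a tree is the classical source of planning lower bounds (Kearns et al., 2002; Belomestny, 2026). The exponent $\max\{2,\log K/\log(1/\beta)\}$ appears in Bubeck & Munos (2010) for optimizing action sequences with unrestricted feedback. These results concern hard maxima. With a fixed smooth backup, unrestricted feedback gives exponent two, so a larger lower bound must use the restriction on rounds.

Limited adaptivity has been studied for bandits (Perchet et al., 2016) and for reinforcement learning with linear structure (Huang et al., 2022; Johnson et al., 2023). It is folklore that following a hidden path of length $h$ in $m$ rounds costs about $K^{h/m}$. The work here is to identify what replaces that path for a given nonlinear backup, and to show that nested estimation needs no further rounds.

We use several standard tools. These are randomized multilevel debiasing (Rhee & Glynn, 2015), applied at fixed nesting depth by Syed & Wang (2023); splitting and resampling (Kahn & Harris, 1951); and speculative evaluation (Brockwell, 2006). Our tail index is a worst-case analogue of the index of Kesten (1973) for random products.

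## 3 PROBLEM, ML INTERPRETATION, AND MAIN RESULT

### 3.1 ORACLE MODEL, SMOOTHNESS, AND ROUNDS

There are $K\ge2$ actions and a measurable state space. A query at a pair $z=(s,a)$ returns a fresh reward and successor $(r,S')$, with $|r|\le R$. The known backups $F_s:\mathbb R^K\to\mathbb R$ satisfy

$$F_s(0)=0,\qquad \|\nabla F_s(q)\|_1\le G,\qquad \|\nabla F_s(q)-\nabla F_s(q')\|_1\le L\|q-q'\|_\infty . \tag{2}$$

Up to a factor of three in $L$, the last condition is equivalent to the Taylor-remainder assumption of Anonymous (2027); see the proof of their (30). All objects are jointly measurable. We fix $R,G,L>0$ and $\beta\in(0,1)$ with $\alpha:=\beta G<1$. The target is the unique bounded solution of

$$Q^\star(z)=\mathbb E[r+\beta V^\star(S')\mid z],\qquad V^\star(s)=F_s(Q^\star_s),$$

which satisfies $|Q^\star|\le B:=R/(1-\alpha)$. Only queries are charged.

We consider two kinds of round.

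- In an **open-loop round**, the planner submits a finite forest of queries. Each query specifies an action and is made either at a named state or at the successor produced by its parent query. All outcomes are returned at the end.
- In a **state-aware round**, the planner sees each successor immediately and chooses its next query freely. Only the rewards are withheld until the end.

Our upper bounds use open-loop rounds, and our lower bounds allow state-aware rounds. Every result therefore holds under either convention.

Let $\mathcal F$ be a family of backups satisfying (2). An *$\mathcal F$-model* has $F_s\in\mathcal F$ at every state. We write $N_m(\varepsilon)$ for the least deterministic query budget with which $m$ rounds suffice, on every state space, to estimate a prescribed $Q^\star(z)$ within $\varepsilon$ with probability at least $2/3$ in every $\mathcal F$-model.

### 3.2 THE TAIL INDEX OF UNIFORM EXPLORATION

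The *uniform walk* starts at $Z_0=z$. It queries $Z_{t-1}$ to obtain $(r_{t-1},S_t)$, draws a uniform action $A_t$, and sets $Z_t=(S_t,A_t)$. Its signed importance weights are

$$w_t=\beta K\,\partial_{A_t}F_{S_t}(Q^\star_{S_t}),\qquad W_t=w_1\cdots w_t,\qquad W_0=1 .$$

We have $|w_t|\le\alpha K<K$, and the conditional mean of $|w_t|$ given the past is at most $\alpha$. Taking a supremum over $\mathcal F$-models and starting pairs, define

$$T(x)=\sup\Pr\Big(\sup_t|W_t|\ge x\Big),\qquad \kappa=\lim_{x\to\infty}\frac{\log(1/T(x))}{\log x},\qquad p=\frac{\kappa}{\kappa-1}. \tag{3}$$

If $\kappa=\infty$, set $p=1$.

**Lemma 1.** *The limit in (3) exists in $(1,\infty]$, and $p\le\max\{1,\log K/\log(1/\alpha)\}$. If $\kappa<\infty$, then $T(x)\ge(Kx)^{-\kappa}$ for all $x\ge1$.*

*Proof.* When $|W_t|$ first reaches $x\ge1$, it is at most $Kx$. The Markov property gives $T(Kxy)\le T(x)T(y)$ for $x,y\ge1$. Thus $f(u)=-\log T(e^u/K)$ is nondecreasing and superadditive on $[\log K,\infty)$. By Fekete's lemma, $f(u)/u$ tends to its supremum. This proves existence and the lower bound on $T$.

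If $\theta>1$ and $\alpha^\theta K^{\theta-1}\le1$, then $|W_t|^\theta$ is a supermartingale, so $T(x)\le x^{-\theta}$ and $\kappa\ge\theta$. The condition on $\theta$ is equivalent to $\theta/(\theta-1)\ge\log K/\log(1/\alpha)$, which gives the remaining claims. □

### 3.3 MAIN GUARANTEE

**Theorem 2.** *Fix $(\beta,G,L,K,R)$ with $\beta G<1$, a family $\mathcal F$ with index $p$, and an integer $m\ge1$.*

*(a) Let $P\ge2$ and $P>p/m$. For $\varepsilon,\delta\in(0,1)$, a planner with $m$ open-loop rounds estimates a prescribed $Q^\star(z)$ within $\varepsilon$ with probability at least $1-\delta$. Its deterministic budget is $C\varepsilon^{-P}[1+\log(1/\delta)]$, where $C$ is uniform over $\mathcal F$-models and roots.*

*(b) Suppose that $\mathcal F=\{F\}$, where $F$ is invariant under permutations of its arguments. Then every planner with $m$ state-aware rounds needs $\varepsilon^{-\max\{2,p/m\}+o(1)}$ queries in the worst case. Hence (1) holds.*

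For the full class, we also settle the boundary case.

**Corollary 3.** *Let $\mathcal F$ contain all backups satisfying (2). If $K\alpha^{2m}<1$, then $N_m(\varepsilon)=\Theta(\varepsilon^{-2})$. If $K\alpha^{2m}\ge1$ and $L\ge2GK/R$, then*

$$N_m(\varepsilon)=\varepsilon^{-\frac{\log K}{m\log(1/\alpha)}+o(1)}\qquad\text{and}\qquad N_m(\varepsilon)=\Omega\big(\varepsilon^{-2}\log(1/\varepsilon)\big).$$

### 3.4 REGULARIZED PLANNING AND LOCAL DECISIONS

The entropy backup $F_\tau(q)=\tau\log(K^{-1}\sum_ae^{q_a/\tau})$ is symmetric and has $G=1$. Its optimal policy is $\pi^\star_s=\nabla F_\tau(Q^\star_s)$, and a decision $\widehat\pi$ at $s$ has regularized loss $\tau\,\mathrm{KL}(\widehat\pi\|\pi^\star_s)$.

**Corollary 4.** *For $\mathcal F=\{F_\tau\}$, we have $p\le1+2R/((1-\beta)\tau)$. With the other parameters fixed,*

$$\lim_{\beta\uparrow1}(1-\beta)p=\min\Big\{\log K,\frac{2R}{\tau}\Big\},\qquad \lim_{\tau\downarrow0}p=\max\Big\{1,\frac{\log K}{\log(1/\beta)}\Big\}.$$

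*At fixed parameters, returning a root decision of loss at most $\eta$ with probability $2/3$ in $m$ rounds has minimax query complexity $\eta^{-\max\{1,p/(2m)\}+o(1)}$.*

The proposal comparisons of Anonymous (2027) use $K=2$ and $\beta=0.7$, so $K\beta^2=0.98$. Their entropy models thus lie in the range where one round permits quadratic complexity. At $\beta=0.75$ and low temperature, no one-round planner has this worst-case guarantee.

Sections 4 and 5 prove Theorem 2(a), and Section 6 proves Theorem 2(b). The appendices prove the corollaries.

## 4 AN UNBIASED ESTIMATOR FROM OPEN-LOOP BLOCKS

We first construct a sequential estimator whose only adaptive step is to choose one of boundedly many continuation points. Fix $P$ as in Theorem 2(a), and put $\nu=P/(P-1)\in(1,2]$. Since $mP>p$, we can choose

$$1<\theta<\kappa\qquad\text{with}\qquad P(\theta-1)>\theta/m. \tag{4}$$

We will then fix a large threshold $x$, followed by a small tolerance $t_0\in(0,1)$. Constants $C$ in this section depend on neither $x$ nor $t_0$.

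### 4.1 FROM A TAIL BOUND TO A CONTRACTING BLOCK

An *anchor* at $s$ is an estimate $\widetilde q\in[-B,B]^K$ with $\mathbb E\|\widetilde q-Q^\star_s\|_\infty^4\le t_0^4$. A fixed finite sparse-sampling tree attains any prescribed mean-square accuracy, uniformly over models and states (Kearns et al., 2002; Anonymous, 2027, Lemma 12). Clipping gives the fourth-moment bound, and the tree is open-loop. Denote the tangent to $F_s$ at $q$ by

$$\ell_q(y)=F_s(q)+\nabla F_s(q)\cdot(y-q).$$

A *block* at $z$ consists of $k=\lceil x^\theta\rceil$ independent uniform walks from $z$, each of length

$$H=\lceil(\theta-1)\log x/\log(1/\alpha)\rceil,$$

with a fresh anchor at every successor. The actions are drawn in advance, so the block is an open-loop forest of fixed size. It contains $n=kH$ *positions* $(S_i,A_i)$. Position $i$ has an anchor $\widetilde q_i$ and an unknown Taylor remainder

$$\rho_i=V^\star(S_i)-\ell_{\widetilde q_i}(Q^\star_{S_i}).$$

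**Lemma 5.** *Let $x$ be sufficiently large and then $t_0$ sufficiently small. From a block's outcomes and independent randomness, one can compute numbers $b,c,d_1,\dots,d_n$ and a position $I$ such that*

$$Q^\star(z)=\mathbb E\Big[b+c\,Q^\star(S_I,A_I)+\sum_{i=1}^nd_i\rho_i\Big], \tag{5}$$

*where $|b|\le6xHB$, $|d_i|\le2x$, and $\|c\|_{L^2}\le\bar c:=6Kx^{1-\theta}$.*

*Proof.* On one walk, form weights $\widetilde W_t$ using the anchors in place of $Q^\star_{S_t}$. Let $\sigma$ be the first time that $|\widetilde W_t|\ge2x$, or $H$ if there is none. Substitute

$$V^\star(S_t)=\ell_{\widetilde q_t}(0)+\rho_t+\nabla F_{S_t}(\widetilde q_t)\cdot Q^\star_{S_t}$$

into the Bellman equation and stop at $\sigma$. This gives

$$Q^\star(z)=\mathbb E\Big[\sum_{t<\sigma}\widetilde W_t\big(r_t+\beta\ell_{\widetilde q_{t+1}}(0)+\beta\rho_{t+1}\big)+\widetilde W_\sigma Q^\star(Z_\sigma)\Big].$$

Average the bracket over the $k$ walks. Let $b$ collect its observable terms, and let $d_i$ be the coefficient of $\rho_i$. Their bounds follow from $|\widetilde W_t|<2x$ for $t<\sigma$ and $|\ell_{\widetilde q}(0)|\le2GB$.

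Put $Y=|\widetilde W_\sigma|\le2Kx$, and let $\overline Y$ be its average over the walks. Select a walk with probability proportional to its $Y$. Let $I$ be its stopping position, and set $c=\overline Y\operatorname{sgn}\widetilde W_\sigma$. If $\overline Y=0$, take $c=0$ and any $I$. This preserves the expected terminal term, proving (5).

By (2), $\mathbb E\max_{t\le H}|\widetilde W_t-W_t|\le HK^HLt_0$. The probability of reaching $2x$ is therefore at most

$$T(x)+HK^HLt_0/x\le2x^{-\theta}.$$

Also $\mathbb E|\widetilde W_H|\le\alpha^H\le x^{1-\theta}$. Hence $\mathbb EY\le5Kx^{1-\theta}$, and

$$\mathbb E\overline Y^2\le(\mathbb EY)^2+2Kx\,\mathbb EY/k\le35K^2x^{2-2\theta}.\qquad\square$$

Set $\zeta=(2\bar c)^P$. By (4), we can fix $x$ so large that

$$2\zeta\,n^{1/m}<1. \tag{6}$$

### 4.2 RECURSIVE CORRECTIONS AND THE MOMENT ESTIMATE

Define

$$\Lambda=12xHB+2,\qquad t_j=2^{-j}t_0,\qquad k_j=\lceil(4\Lambda/t_j)^P\rceil,\qquad \zeta_j=t_j^{P+1}.$$

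At a position with state $s$, a *mean of order $j$* is the vector $\overline q_j$ whose coordinate $a$ averages $k_j$ recursive calls $X(s,a)$. For $j\ge1$, a *proxy of order $j$* is the coordinatewise median $\widehat q_j$ of five such means. The proxy $\widehat q_0$ is the position's anchor.

> **Routine $X(z)$.**
>
> 1. Run a block at $z$, obtaining $b,c,(d_i),I$.
> 2. With probability $\zeta$, set $X'=X(S_I,A_I)/\zeta$. Otherwise set $X'=0$.
> 3. At each position $i$, activate each level $j\ge0$ independently with probability $\zeta_j$.
> 4. For each active level, generate $\overline q_j$, $\widehat q_j$ and $\widehat q_{j+1}$ at that position, using fresh calls throughout. Set $D_j=\ell_{\widehat q_{j+1}}(\overline q_j)-\ell_{\widehat q_j}(\overline q_j)$.
> 5. Let $\widehat\rho_i$ be the sum of $D_j/\zeta_j$ over the active levels at position $i$.
> 6. **Return** $b+cX'+\sum_id_i\widehat\rho_i$.

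The tree of recursive calls is the *skeleton*. It depends only on the coins in steps 2 and 3, so it can be drawn before any query is made.

**Lemma 6.** *For sufficiently small $t_0$, the skeleton is a Galton–Watson tree with mean offspring at most $2\zeta$. In every $\mathcal F$-model, $\mathbb EX(z)=Q^\star(z)$ and $\|X(z)\|_{L^\nu}\le\Lambda$.*

*Proof.* The mean number of direct recursive calls is at most

$$\zeta+nK\sum_{j\ge0}\zeta_j(6k_j+5k_{j+1})\le\zeta+Cn\Lambda^Pt_0\le2\zeta .$$

By (6), the skeleton is almost surely finite.

For the analysis, let $X^{(h)}$ be the routine in which calls $h$ generations below the root return the exact $Q^\star$. We prove unbiasedness and the moment bound by induction on $h$, simultaneously at all pairs. Both hold for $h=0$, since $B\le\Lambda$.

For independent centered variables and $1\le\nu\le2$, the inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum\xi_i|^\nu\le2\sum\mathbb E|\xi_i|^\nu$. By induction, each coordinate of $\overline q_j$ is therefore unbiased with $L^\nu$ error at most $4\Lambda k_j^{-1/P}\le t_j$. A median of five has error exceeding $y$ with probability at most $10(t_j/y)^{3\nu}$. Thus $e_j=\|\widehat q_j-Q^\star_s\|_\infty$ satisfies $\|e_j\|_{L^{2\nu}}\le Ct_j$. This also holds for the anchor, because $2\nu\le4$.

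With $q=Q^\star_s$, write

$$D_j=[\ell_{\widehat q_{j+1}}(q)-F_s(q)]-[\ell_{\widehat q_j}(q)-F_s(q)]+[\nabla F_s(\widehat q_{j+1})-\nabla F_s(\widehat q_j)]\cdot(\overline q_j-q).$$

The first two terms have magnitudes at most $Le_{j+1}^2/2$ and $Le_j^2/2$. Given the state and proxies, the last term has mean zero and $L^\nu$ norm at most $L(e_j+e_{j+1})t_j$. Hence $\|D_j\|_{L^\nu}\le Ct_j^2$, and

$$\|\widehat\rho_i\|_{L^\nu}\le C\sum_{j\ge0}\zeta_j^{-1/P}t_j^2\le C\sqrt{t_0}.$$

Given the block, the means of the $D_j$ telescope to $\rho_i$. Identity (5) now gives unbiasedness.

The continuation uses fresh randomness, and its moment bound holds at every pair. Conditioning on the block therefore yields

$$\|X^{(h+1)}(z)\|_{L^\nu}\le6xHB+\bar c\,\zeta^{-1/P}\Lambda+2xnC\sqrt{t_0}\le\Lambda$$

once $2xnC\sqrt{t_0}\le1$. This completes the induction.

Finally, $X^{(h)}=X$ for all sufficiently large $h$, almost surely. Fatou's lemma transfers the moment bound to $X$. Since $\nu>1$, uniform integrability transfers unbiasedness. □

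## 5 SCHEDULING, ALLOCATION, AND CONFIDENCE

The skeleton has unbounded depth. We fit it into $m$ rounds by advancing faster along its deeper branches, which are rare enough to afford speculation.

**Lemma 7.** *A variable with the law of $X(z)$ can be generated in $m$ open-loop rounds. Its query count is determined by the skeleton and has finite expectation.*

*Proof.* Give the root depth one. For a vertex $v$, let $d(v)$ be its depth, and let $D(v)$ be the greatest depth among its descendants, including itself. Run its block in round

$$j(v)=\lceil m\,d(v)/D(v)\rceil\in\{1,\dots,m\}.$$

Along a downward path, $d$ increases and $D$ does not increase. Thus no block is scheduled before its parent.

If the parent of $v$ belongs to an earlier round, the starting pair of $v$ is known. Suppose instead that they share a round. If $v$ is a call from step 4, the skeleton prescribes its position and action, so we attach it there. If $v$ is the continuation from step 2, we attach an independent copy at each of the parent's $n$ positions. Apply this rule recursively within the round.

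When the outcomes arrive, compute the indices $I$ from the top down and discard unselected copies. Each index depends only on the parent block and independent randomness. The retained blocks therefore have the same joint law as in the sequential routine.

An ancestor $u$ of $v$ in the same round $j$ satisfies

$$d(u)>(j-1)D(u)/m\ge(j-1)D(v)/m,$$

whereas $d(v)\le jD(v)/m$. Hence $v$ has fewer than $D(v)/m$ strict ancestors in its round, and at most $n^{D(v)/m}$ copies.

Charge each $v$ to one of its deepest descendants $u$. A vertex $u$ is charged at most $d(u)$ times. The expected number of blocks is consequently at most

$$\mathbb E\sum_ud(u)\,n^{d(u)/m}\le\sum_{d\ge1}d\,(2\zeta)^{d-1}n^{d/m},$$

which is finite by (6). All blocks have the same size. □

*Proof of Theorem 2(a).* Average $\lceil(32\Lambda/\varepsilon)^P\rceil$ independent copies of $X(z)$, run in parallel. The $L^\nu$ error is at most $\varepsilon/8$, so the error exceeds $\varepsilon$ with probability at most $1/8$.

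Draw all skeletons first. If their total cost exceeds eight times its expectation, return zero without querying. This gives a deterministic budget $O(\varepsilon^{-P})$ and failure probability at most $1/4$. The median of $O(1+\log(1/\delta))$ parallel repetitions fails with probability at most $\delta$ and uses no additional rounds. □

## 6 A MATCHING LOWER BOUND

Let $\mathcal F=\{F\}$ with $F$ symmetric. A root action that pays $\pm R$ with unknown bias and then enters a zero-reward absorbing state gives the usual $\Omega(\varepsilon^{-2})$ bound. We may therefore assume $\kappa<\infty$.

Paths of weight $x$ can have probability about $x^{-\kappa}$ under uniform exploration, and so contribute about $x^{1-\kappa}$ to the root value. We alter the rewards at their endpoints. We then show that a round of $N$ queries multiplies the chance of finding an endpoint by at most $1+KN$.

### 6.1 TWO MODELS THAT DIFFER ON RARE PATHS

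**Lemma 8.** *Fix $\gamma>0$. For all large $x$, there are two models $M_\pm$ with deterministic rewards and identical transitions on a finitely branching tree, with the following properties.*

1. *Their rewards differ only at a set of marked pairs, all below one root pair $z$.*
2. *The uniform walk from $z$ meets a marked pair with probability $\mu=\frac14(Kx)^{-\kappa}$.*
3. *$Q^\star_+(z)-Q^\star_-(z)\ge c_0x^{1-\kappa-\gamma}/\log x$, where $c_0>0$ does not depend on $x$.*

*Proof.* **Selecting stable paths.** By Lemma 1, some model and pair $z$ satisfy $\Pr(\sigma<\infty)\ge2\mu$, where $\sigma$ is the first time that $|W_t|\ge x$. In this proof put $H=\lceil\kappa\log x/\log(1/\alpha)\rceil$. Since $|W_t|$ is a supermartingale,

$$\Pr(H<\sigma<\infty)\le\alpha^H/x=o(\mu).$$

We also discard paths containing a very small factor. Choose $\kappa'<\kappa$ with $(1+\gamma)\kappa'>\kappa$. Then $T(y)\le Cy^{-\kappa'}$ for all $y>0$.

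Fix $t\le H$ and an integer $0\le i\le\log_2x$. The event $\max\{1,|W_{t-1}|\}\in[2^i,2^{i+1})$ has probability at most $T(2^i)$. If also $|w_t|\le x^{-\gamma}$, the conditional probability of reaching $x$ at or after time $t$ is at most $T(x^{1+\gamma}/2^{i+1})$. Summing over $t$ and $i$ gives

$$\Pr\big(\sigma\le H,\ |w_t|\le x^{-\gamma}\text{ for some }t\le\sigma\big)\le C(\log x)^2x^{-(1+\gamma)\kappa'}=o(\mu).$$

Thus, with probability at least $\mu$,

$$\sigma\le H\qquad\text{and}\qquad|w_t|>x^{-\gamma}\quad(1\le t\le\sigma). \tag{7}$$

**Passing to a finitely branching tree.** Unfold the model into its tree of histories from $z$. Mark the pair $Z_\sigma$ on each history satisfying (7), so that each path has at most one mark. Attach an independent bit to the first successor, and retain marks only when that bit is one. Choose its probability to make the chance of meeting a mark exactly $\mu$. Let the other root actions lead to unmarked copies of the tree.

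For a state or pair $u$, let $\phi(u)$ be the probability that a uniform walk through $u$ has met or will meet a marked pair. Then $\phi$ is a martingale along the walk. Beyond depth $H$ it is the indicator of having met a mark.

Replace rewards by their means. Working downward, replace each transition law by one supported on at most three of its successors and having the same means of $V^\star$ and $\phi$. This is possible by Carathéodory's theorem, since the mean of a bounded random vector lies in the convex hull of its range. The old values still solve the Bellman equation, and $\phi$ remains a martingale. The weights on retained paths and the probability $\mu$ are therefore unchanged.

**Perturbing the rewards.** Put $\xi=x^{-\gamma}/(4KLBH)$, which is below one for large $x$. At a marked pair with reward $r$ and path weight $W_\sigma$, let $M_\pm$ pay

$$(1-\xi)r\pm\xi R\operatorname{sgn}W_\sigma .$$

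These rewards lie in $[-R,R]$, and contraction gives $\|Q^\star_\pm-Q^\star\|_\infty\le2\xi B$.

At each state, average $\nabla F$ over the segment between $Q^\star_{-,s}$ and $Q^\star_{+,s}$. Let $\overline w_t,\overline W_t$ be the weights formed from these averaged gradients. Subtracting the two Bellman equations and iterating gives the exact identity

$$Q^\star_+(z)-Q^\star_-(z)=2\xi R\,\mathbb E\big[\overline W_\sigma\operatorname{sgn}W_\sigma;\ \text{a mark is met}\big].$$

By (2), $|\overline w_t-w_t|\le2KLB\xi=x^{-\gamma}/(2H)$. On a marked path, (7) then gives

$$\overline W_\sigma/W_\sigma\ge(1-1/(2H))^H\ge1/2.$$

The difference of root values is at least $\xi Rx\mu$, as claimed. □

### 6.2 CONCEALING THE TREE

We now make state names uninformative. For each nonroot state and each permutation of the actions, create $U$ copies with their actions permuted accordingly. A transition into that state selects uniformly among its $UK!$ copies. Symmetry of $F$ ensures that state values are preserved.

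At each depth, name the copies by a uniformly random injection into a set $U$ times larger than their number. Use disjoint name sets at different depths, and make unused names absorbing with zero reward. Every realization is an admissible model on the same countable state space.

Fix a budget $N$. The probability of generating the same copy twice, or of querying a used name that has not been returned, is $O(N^2/U)$. As $U\to\infty$, the interaction therefore approaches the following **concealed experiment** in total variation:

- Each query in the tree produces a new state with an independent, uniform, hidden action permutation.
- Given its depth, the state's name is independent of its tree position and permutation.
- Queries at guessed names are uninformative.

It suffices to prove lower bounds in this experiment.

**Lemma 9.** *In the concealed experiment for either model, a planner with $m$ state-aware rounds and $N$ queries makes a query at a marked pair with probability at most $(1+KN)^m\mu$.*

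*Proof.* Help the planner by revealing, after each round, the tree positions and permutations of all states generated so far. Let $\Phi_j$ be the sum of $\phi$ over the states known after round $j$. Then $\Phi_0\le\mu$.

During a round, the planner learns only names. Condition on the earlier rounds, its private randomness, and the randomness generating the names. The forest of queries in round $j$ is then fixed, while its hidden transitions and permutations retain their laws.

Each new state descends from a query $(s,a)$ at a previously known state. Every later action on this line of descent passes through a fresh hidden permutation. The line therefore has the law of a uniform walk from $(s,a)$. By the martingale property, the new state's expected value of $\phi$ is

$$\phi(s,a)\le K\phi(s)\le K\Phi_{j-1}.$$

There are at most $N$ new states, so $\mathbb E\Phi_j\le(1+KN)\mathbb E\Phi_{j-1}$. A query at a marked pair produces a state with $\phi=1$. Markov's inequality applied to $\Phi_m$ finishes the proof. □

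*Proof of Theorem 2(b).* Take $x=\varepsilon^{-1/(\kappa-1+2\gamma)}$. For small $\varepsilon$, the two root values in Lemma 8 differ by more than $2\varepsilon$. Success probability $2/3$ in both models requires their transcript laws to have total variation distance at least $1/3$.

The transcripts can be coupled to agree unless a marked pair is queried. Lemma 9 thus gives $(1+KN)^m\ge1/(3\mu)\ge x^\kappa$, and hence

$$\liminf_{\varepsilon\downarrow0}\frac{\log N_m(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\kappa}{m(\kappa-1+2\gamma)}.$$

Let $\gamma\downarrow0$ and combine with the $\Omega(\varepsilon^{-2})$ bound. □

## 7 LIMITS AND OPEN QUESTIONS

The results hold at fixed structural parameters, and the constant in Theorem 2(a) can be very large. We claim no practical speedup. The lower bounds use large state spaces with uninformative names, so they do not apply to a fixed small model or to states with informative features.

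When $m\le p/2$, we determine the exponent but not the subpolynomial factor. For entropy regularization, (3) defines the exact index at every temperature, but we evaluate it only through bounds and limits.

Symmetry matters in Theorem 2(b). A backup that depends only on its first coordinate tells the planner which action to follow without any feedback. Finding the exact exponent of an individual asymmetric or state-dependent backup remains open.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The numerical example in Section 1 follows from Lemma 1 and inequality (9) with $\lambda=1$.

## SUPPLEMENTARY MATERIAL

## A THE FULL CLASS AND THE QUADRATIC ENDPOINT

We prove Corollary 3. If $K\alpha^{2m}<1$, Lemma 1 gives $p<2m$. Theorem 2(a) then applies with $P=2$, and the mean-estimation lower bound matches it. Suppose from now on that $K\alpha^{2m}\ge1$ and $L\ge2GK/R$.

### A.1 A BACKUP WITH THE LARGEST INDEX

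Let $\Delta_K$ be the probability simplex, and consider the quadratically regularized backup

$$F(q)=G\max_{\pi\in\Delta_K}\Big\{\pi\cdot q-\tfrac R4\big(\|\pi\|_2^2-1/K\big)\Big\}. \tag{8}$$

It is symmetric and has $F(0)=0$. Its gradient is $G$ times the Euclidean projection of $2q/R$ onto $\Delta_K$. Since projection is nonexpansive, (2) holds. When $q_1\ge\max_{a>1}q_a+R/2$, the gradient is $(G,0,\dots,0)$.

In the one-state model with rewards $(R,0,\dots,0)$, we therefore have $W_h=(\alpha K)^h$ with probability $K^{-h}$. Since $\alpha K>1$, this gives $\kappa\le\log K/\log(\alpha K)$. Together with Lemma 1, it shows that $p=\log K/\log(1/\alpha)$ both for $\{F\}$ and for the full class. Theorem 2 now gives the stated exponent.

### A.2 THE LOGARITHM AT THE ENDPOINT

Use the backup (8), and put

$$H=\lfloor\log(1/\varepsilon)/\log(1/\alpha)\rfloor,\qquad u=8\varepsilon/(RH).$$

The root pair pays zero. Its successor carries independent signs $b_1,\dots,b_H$, with $\mathbb Eb_h=\pm u\alpha^{-h}$ in model $M_\pm$. For small $\varepsilon$, these means have magnitude at most $1/2$.

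Below this successor is a deterministic $K$-ary tree. Call the path of repeated first actions its *spine*. At the spine state of depth $h\le H$, the first action pays $R(3+b_h)/4$. All other rewards are zero.

By backward induction, the first action value at each of these spine states is at least $R/2$, and the others are zero. The backup there equals $Gq_1$ minus a constant. Hence

$$Q^\star_\pm(z)=\text{const}+\frac R4\sum_{h=1}^H\alpha^h\,\mathbb Eb_h=\text{const}\pm2\varepsilon .$$

Conceal the tree as in Section 6.2. Let $n_h$ count the generated root successors whose sign $b_h$ is read. Reading it requires a line of $h$ correct actions, of which some $k=\lceil h/m\rceil$ consecutive ones are queried in a single round. The last $k-1$ of these are taken at states created in that round, whose permutations are still hidden.

Each query therefore ends such a run with probability at most $K^{1-k}$. Distinct root successors require distinct runs, so

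$$\mathbb En_h\le NK^{1-h/m}\le KN\alpha^{2h}.$$

Generate each sign when it is first read. The two laws of $b_h$ have relative entropy at most $4u^2\alpha^{-2h}$. By the chain rule, the transcript laws have relative entropy at most $4KNHu^2$. Pinsker's inequality requires this to be at least $2/9$. Thus $N=\Omega(H\varepsilon^{-2})$, as claimed. □

## B THE ENTROPY INDEX AND ROOT DECISIONS

We prove Corollary 4. Put

$$Y=\frac{2B}\tau,\qquad y(s)=\frac{V^\star(s)+B}\tau,\qquad y(s,a)=\frac{Q^\star(s,a)+B}\tau .$$

Both normalized values lie in $[0,Y]$, and $K\pi^\star_s(a)=e^{y(s,a)-y(s)}$.

### B.1 AN UPPER BOUND FROM THE RETURN RANGE

Fix $Y'>Y$ and set $\theta=1+1/Y'$. The function $g(u)=e^{u/Y'}(Y'-u)$ is decreasing and concave on $[0,Y]$. Moreover,

$$\sum_a\pi^\star_s(a)\,y(s,a)=y(s)+\mathrm{KL}(\pi^\star_s\|\mathrm{uniform})\ge y(s).$$

Jensen's inequality gives

$$\mathbb E\big[w_t^\theta(Y'-y(Z_t))\mid S_t=s\big]=\beta^\theta e^{-y(s)/Y'}\sum_a\pi^\star_s(a)\,g(y(s,a))\le\beta^\theta(Y'-y(s)).$$

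Since rewards are at most $R=(1-\beta)B$, the Bellman equation implies

$$\beta\,\mathbb E[Y'-y(S_t)\mid Z_{t-1}]\le Y'-y(Z_{t-1}).$$

Thus $W_t^\theta(Y'-y(Z_t))$ is a nonnegative supermartingale, and $T(x)\le x^{-\theta}Y'/(Y'-Y)$. Letting $Y'\downarrow Y$ gives $\kappa\ge1+1/Y$, that is, $p\le1+Y$. Together with Lemma 1, this proves the upper bounds in both limits.

### B.2 AN ASYMPTOTICALLY MATCHING MODEL

Choose $\lambda\in(0,1]$ with $D:=2R/\tau-\lambda\log K>0$. On a chain of states $1,2,\dots$, call $t$ a *gate* if $\lfloor\lambda t\rfloor>\lfloor\lambda(t-1)\rfloor$. Away from gates, every action pays $R$ and advances. At a gate only the first action does so. The others pay $-R$ and enter a state that pays $-R$ forever, so their normalized values are zero.

The Bellman equation gives

$$y(t)\ge2R/\tau-\mathbf 1\{t\text{ is a gate}\}\log K+\beta y(t+1).$$

Any $k$ consecutive states contain at most $\lambda k+1$ gates. Summation by parts then yields $y(t)\ge D/(1-\beta)-\log K$. At each gate, the optimal probability of advancing is consequently at least $1-\epsilon_0$, where $\epsilon_0=Ke^{-D/(1-\beta)}$.

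Suppose $\epsilon_0<1$. A uniform walk entering state $1$ advances at each of the first $h$ states with probability $K^{-\lfloor\lambda h\rfloor}$. On that event, $W_h\ge\beta^h[K(1-\epsilon_0)]^{\lfloor\lambda h\rfloor}$. Letting $h\to\infty$ in (3) gives

$$p\ge\frac{\lambda\log K}{\log(1/\beta)-\lambda\log(1-\epsilon_0)}. \tag{9}$$

This argument applies when the right side exceeds one, so that the weight bound grows with $h$. Otherwise (9) follows from $p\ge1$.

As $\beta\uparrow1$, we have $\epsilon_0=o(1-\beta)$, so $\liminf(1-\beta)p\ge\lambda\log K$. Taking the supremum over admissible $\lambda$ proves the first limit. Taking $\lambda=1$ and $\tau\downarrow0$ proves the second.

### B.3 LOCAL DECISIONS

The decision $\nabla F_\tau(\widehat q)$ has loss at most $\|\widehat q-Q^\star_s\|_\infty^2/(2\tau)$ (Anonymous, 2027, equation (6)). Applying Theorem 2(a) to all root actions in parallel, with $\varepsilon=\sqrt{2\tau\eta}$ and $\delta=1/(3K)$, gives the upper bound.

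In both lower-bound constructions of Section 6, the two models differ in exactly one root action value, by more than $2\varepsilon$. All values lie in $[-B,B]$, so the optimal probabilities of that action differ by at least $c_1\varepsilon$, for a structural constant $c_1>0$. By Pinsker's inequality, a decision of loss at most $\eta$ determines this probability within $\sqrt{\eta/(2\tau)}$. It therefore distinguishes the models when $\varepsilon$ is a sufficiently large constant multiple of $\sqrt\eta$. The testing bounds of Section 6 give the matching exponent $\max\{1,p/(2m)\}$. □
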